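# GRADIENT DESCENT TRANSFERS LABELS BY FOLDING: AN EXACT LAW FOR WIDE LINEAR AND TANH GRAPH NETWORKS

Claude

*Autonomous unpublished manuscript*

## Abstract

When a graph splits into blocks with common labels, one observed label identifies a block, but a trained network need not use it. We determine which labels ordinary gradient descent does use. Our main theorem covers bias-free message passing of any depth $L\ge2$, with separately weighted branches, nonnegative features and operators, and logistic loss. The activation is linear or tanh, and width tends to infinity at Glorot scale, where tanh stays in its linear range. Each vertex has a set of words recording the weight matrices on its paths from the features. Training eventually classifies the vertex correctly exactly when one of these words lies in the closure of the labeled words under Stallings folding. Otherwise its prediction is asymptotically a fair coin.

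Two consequences follow in this regime. On the sparse-tree poisoning family with $m$ labels, stacked GraphSAGE comes within $1/(m+1)$ of the minimax risk after two steps, without weight tying or preconditioning. On $K$ relation-typed trees of fixed arity with $N$ leaves in total, training needs $K+\sqrt N$ labels up to a factor $N^{o(1)}$, although $O(K)$ suffice statistically. A separate argument shows that two-layer ReLU GraphSAGE, with layerwise step sizes, asymptotically attains the minimax risk on many identical radius-two blocks with fair labels and a constant labeled fraction.

## 1 Introduction

A label can help at a vertex that lies far outside its receptive field. It does so by changing weights that the whole graph shares. Whether one block makes full use of its own label may therefore depend on what was observed in other blocks.

Anonymous (2027) separates *label coverage* from *label transfer*. An attack erases the structural evidence for each block's common label, and the minimax risk becomes half the mass of blocks without a sampled label. That paper proves that a network with one graph aggregation can stay a constant above the corresponding reference, and it repairs a linear case with a preconditioner. It leaves repeated aggregation open. Its experiments with stacked GraphSAGE point both ways: transfer fails on sparse trees and largely succeeds on a connected family.

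We give a necessary and sufficient condition for transfer, at every depth $L\ge2$, for wide bias-free linear and tanh networks on such blocks. A path through the network spells a word in its weight matrices. Gradient descent applies one rule to these words:

$$pq,\quad p'q,\quad pq'\qquad\Longrightarrow\qquad p'q'. \tag{1}$$

Two fragments that have appeared in the same context become interchangeable. Training derives every consequence of this rule and nothing else. The contributions are as follows.

- **Exact transfer law.** In the wide limit, with nonnegative features and operators, the eventual error at a vertex is $0$ or $1/2$ according to whether (1) derives one of its words (Theorem 4.1).
- **Near-minimax GraphSAGE.** In the same regime, on bipartite blocks, a single block with labels on both sides produces transfer in all covered blocks. After two steps the excess risk is at most $1/(m+1)$ (Corollary 5.1).
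- **A square-root law.** With one branch per edge type, the label requirement on typed trees is $K+\sqrt N$ up to subpolynomial factors. For fixed $K$, the gap between coverage and transfer is exponential in depth (Theorem 5.2).
- **Transfer with ReLU.** Two aggregations suffice on identical radius-two blocks with fair labels. This result uses layerwise step sizes and a constant labeled fraction, with width and block count tending to infinity (Theorem 6.1).

## 2 Related work

**Label use in trained graph networks.** The block model, information reference and one-hop lower bound are due to Anonymous (2027). That bound belongs to the symmetry approach of Abbe & Boix-Adserà (2022). Yang et al. (2024) connect graph-network training to label propagation through the tangent kernel. Niu et al. (2025) derive the GraphSAGE kernel, and Shirzad & Sutherland (2026) describe the graph-wide signals that shared weights recover when the kernel is fixed. In our setting the initial kernel accounts only for the first step. Every application of (1) comes from a change in the features.

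**Wide linear networks and completion.** Chizat et al. (2024) show that a deep linear network, in the feature-learning scaling of Yang & Hu (2021), converges to a deterministic infinite network. Our forest limit is a branching version of theirs. We derive it by Gaussian bidiagonalization in the manner of Dumitriu & Edelman (2002), which also gives the fluctuations. For two factors, (1) is connectivity of the observed entries of a matrix, whose effect on implicit bias is studied by Bai et al. (2024). Cao et al. (2023) use pairs of observations in a row for one-sided completion. Our addition is the exact support of the trained limit at arbitrary depth, where different layers interact, and the resulting risks.

**Folding and random words.** Closure under (1) is the zero-reversible closure of Angluin (1982), and it is computed by the foldings of Stallings (1983). Chang et al. (2025) propose substitution of equivalent fragments as an account of compositional generalization and test it empirically. Our square-root threshold is an instance of the density-$1/2$ phenomenon of Gromov (1993), and Appendix B adapts a counting argument of Ollivier (2005). The ReLU proof uses the correlation inequality of Harris (1960).

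## 3 Words, closure, and training model

**Network and protocol.** Fix a finite vertex set, nonnegative features $X$ with $d$ columns, and nonnegative propagation matrices $A_a$ indexed by a finite set $\mathcal A$ of branches. For depth $L\ge2$, put $H^0_v=X_v$ and

$$Z^l_v=\sum_{a\in\mathcal A}W^l_a\sum_u(A_a)_{vu}H^{l-1}_u,\qquad H^l_v=\sigma(Z^l_v),\qquad f_v=Z^L_v\in\mathbb R.$$

Hidden layers have width $h$. GraphSAGE (Hamilton et al., 2017) has a self branch $A_{\mathsf s}=I$ and a mean-neighbor branch $A_{\mathsf n}=M$. A relational network (Schlichtkrull et al., 2018) has a branch for each edge type.

All initial entries are independent $\mathcal N(0,1/h)$. Up to constants, this is the scale of Glorot & Bengio (2010) when $h\gg d$. Given a labeled set $S$, all weights are trained by gradient descent with any fixed step $\eta>0$ on $\sum_{s\in S}\log(1+e^{-y_sf_s})$, where $y_s\in\{\pm1\}$. Write $f^T$ for the scores after $T$ steps. Outside Section 6 we assume

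$$\sigma(0)=0,\qquad \sigma'\text{ is bounded and Lipschitz},\qquad |\sigma'(z)-1|\le Cz^2. \tag{2}$$

The identity and tanh satisfy (2).

**Words.** Let $\Sigma_1=\mathcal A\times[d]$, and let $\Sigma_2,\dots,\Sigma_L$ be disjoint copies of $\mathcal A$. A *word* is an element $w=(a_1,j)a_2\cdots a_L$ of $\Sigma_1\times\cdots\times\Sigma_L$. Define

$$c_v(w)=(A_{a_L}\cdots A_{a_1}X)_{vj},\qquad \Omega(v)=\{w:c_v(w)>0\},\qquad \Omega(S)=\bigcup_{s\in S}\Omega(s).$$

A vertex is *active* if $\Omega(v)\ne\varnothing$. Other vertices have score zero and no gradient. We treat them as fillers with known labels.

The *closure* $\operatorname{cl}\mathcal L$ of a set of words is its smallest superset closed under (1). In that rule, $p$ and $p'$ are prefixes of any common length.

**Coherent labels.** We assume there are signs $\varepsilon_1,\dots,\varepsilon_d$ such that $y_v=\varepsilon_j$ whenever a word in $\Omega(v)$ uses feature $j$. This holds for disjoint blocks of arbitrary shapes that have common labels and disjoint feature coordinates.

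In particular, it holds for the released sparse-tree family of Anonymous (2027). There, block $k$ is a tree whose *payload* vertex has feature $e_k$, and all other features are zero.

**Risk.** Sample $S$ uniformly among the $m$-subsets of the population, and then a uniform test vertex $v\notin S$. Let $R_T$ be the limit, as $h\to\infty$, of the error probability after $T$ steps. For recognizable blocks, Anonymous (2027) shows that the minimax risk is

$$R_{\rm info}=\tfrac12\Pr\{v\text{ lies in a block that }S\text{ misses}\}.$$

## 4 Exact transfer law

**Theorem 4.1 (Folding law).** *Fix the data of Section 3, with coherent labels and an activation satisfying (2), and fix $S$. For every active vertex $v$ and fixed $T$, the signed score $y_vf^T_v$ converges in probability as $h\to\infty$ to a constant $g_T(v)\ge0$. This constant is nondecreasing in $T$.*

***(i) Transfer.*** *There is a finite $T_0$, independent of $\eta$, such that for all $T\ge T_0$,*

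$$\boxed{g_T(v)>0\iff\Omega(v)\cap\operatorname{cl}\Omega(S)\ne\varnothing.}$$

***(ii) Chance elsewhere.*** *If $g_T(v)=0$, then $\sqrt h\,f^T_v$ converges in law to a centered Gaussian of positive variance. The error probability at $v$ therefore tends to $1/2$.*

***(iii) The first two steps.*** *We have $g_1(v)>0$ exactly when $\Omega(v)$ meets $\Omega(S)$. We have $g_2(v)>0$ whenever a word of $\Omega(v)$ follows from $\Omega(S)$ by one application of (1).*

Thus, for all sufficiently large $T$,

$$R_T=\tfrac12\Pr\{v\text{ is active and }\Omega(v)\cap\operatorname{cl}\Omega(S)=\varnothing\}.$$

This value is the same for every coherent labeling.

*Proof sketch.* In suitable orthonormal bases, the Gaussian matrices converge to the adjacency matrices of a forest with lettered edges. Coherence lets us absorb the labels into the first layer. Every gradient update is then entrywise nonnegative, so training adds edges to the forest and never removes them. A word has positive weight when it labels a path from input to output.

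If $pq$ is a labeled word, training makes the units reached by $p$ coincide with the units from which $q$ reaches the output. This property is preserved by (1). Conversely, every added edge respects a labeling of units by cosets in a free group, which excludes all words outside the closure. Appendix A gives the complete proof.

## 5 Label complexity of trained networks

### 5.1 Stacked GraphSAGE

Suppose each block is a connected bipartite component with at least two vertices. Block $k$ has one payload with feature $e_k$, all other features vanish, and every vertex is within distance $L$ of its payload. Shapes may differ and isolated fillers are allowed, so this includes the sparse-tree family. A *collision* is a block with labels on both sides of its bipartition.

**Corollary 5.1 (One collision suffices).** *Consider GraphSAGE on these blocks under the hypotheses of Theorem 4.1, and let $T\ge2$. If $S$ contains a collision, the limiting error is zero throughout every covered block. Otherwise it is zero on sides containing a label and $1/2$ on all other sides. For every assignment of block labels,*

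$$\boxed{R_{\rm info}\le R_T\le R_{\rm info}+\frac1{m+1}.}$$

*Proof.* Put $p_k=(\mathsf n,k)\mathsf n^{L-2}$. A walk can be lengthened by two by retracing an edge. Hence all vertices on one side of block $k$ have the word $p_k\mathsf n$, and all vertices on the other side have $p_k\mathsf s$. A label therefore transfers to its own side in one step.

A collision in block $k'$ supplies both $p_{k'}\mathsf n$ and $p_{k'}\mathsf s$. Any covered block $k$ supplies one of its two words, and one application of (1) gives the other.

Suppose there is no collision. Let $\pi_k$ be the parity of the distance from the labeled vertices of covered block $k$ to its payload. For a word starting in block $k$, add $\pi_k$ to its number of neighbor letters, modulo two. This quantity is a sum over letters and vanishes on $\Omega(S)$, so it vanishes on the closure. It equals one on every word of the unlabeled side. Words of uncovered blocks are always outside the closure, because (1) creates no new first letter.

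For the risk bound, draw the $(m+1)$-set $S\cup\{v\}$ first and then choose $v$ uniformly within it. Excess error requires that this set have exactly one collision, with $v$ alone on its side of that block. At most two choices of $v$ qualify, and each has error $1/2$. □

After one step, only the labeled sides are learned. The second step lets a single collision act on the whole graph.

### 5.2 Relation-typed trees

Take $K$ complete $r$-ary trees of depth $L$, with $r\ge2$ and payloads at the roots. Branch $a$ passes a message from each vertex to its $a$th child. The population consists of the $N=Kr^L$ leaves.

Each leaf has exactly one word, and each word belongs to one leaf. Adding a self branch would not change the leaves' words, since all $L$ layers are needed to reach a leaf.

**Theorem 5.2 (Square-root law).** *Consider these trees under the hypotheses of Theorem 4.1, with $N\ge16$ and $m<N$. For every $T$,*

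$$R_T\ge\frac12-\frac{m+1}{\sqrt N}\exp\!\big(C\sqrt{\log N\log\log N}\big),$$

*where $C$ is absolute. For all sufficiently large $T$,*

$$R_T\le\tfrac12e^{-m/(2rK)}+C_r\,e^{-c_rm/\sqrt N},$$

*where $C_r,c_r>0$ depend only on $r$.*

Also $R_T\ge R_{\rm info}\ge\frac12(1-m/K)$. For fixed $r$, the number of labels needed for error $1/4$ is therefore between $(K+\sqrt N)N^{-o(1)}$ and $O(K+\sqrt N)$. The unrestricted learner needs $\Theta(K)$ labels, while a single gradient step has error $1/2$ for every $m<N$.

*Proof sketch.* Above $\sqrt N$ labels, pairs of sampled words with long common prefixes make all branches interchangeable, starting at the output layer. Below that scale, up to the stated factor, the sampled words and the test word freely generate a subgroup. None of them can then be derived from the others. Appendix B proves both statements.

## 6 ReLU transfer with two aggregations

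ReLU does not satisfy (2) and remains nonlinear at every scale. Order preservation replaces entrywise positivity in this case.

**Theorem 6.1 (Two-layer ReLU GraphSAGE).** *Take $K$ copies of a fixed connected simple graph with $Q\ge2$ vertices, all within distance two of its payload. Give payload $k$ the feature $e_k$ and all other vertices feature zero. Let block labels be independent fair signs, and let $m/(KQ)\to\rho\in(0,1)$.*

*Train the depth-two bias-free ReLU GraphSAGE network as in Section 3, with step $\eta$ in the first layer and $\eta/K$ in the second. For every fixed $\eta>0$ and $T\ge2$, as $h,K\to\infty$ at any relative rates, the expected risk converges to*

$$\tfrac12(1-\rho)^{Q-1}=\lim R_{\rm info}.$$

*Proof sketch.* In the limit, a hidden unit's output weights and its label-signed activations are increasing functions of its two initial output weights. Fair labels keep the output weights centered. Every signed score is therefore a nonnegative combination of covariances of increasing functions. Blocks with two labels make one of these covariances strictly positive from the second step onward. Appendix C gives the details.

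## 7 Comparison with reported experiments

The experiments of Anonymous (2027) use narrow ReLU networks with biases and Adam, so none satisfies our hypotheses. The following comparison is an observation only.

Their eight-vertex tree has three vertices at even distance from the payload and five at odd distance. Suppose labels transfer only within a side, as they do before folding. Put $\pi_m(i)=\binom{256-i}{m}/\binom{256}{m}$. The error among covered test vertices on a side of size $i$ is then

$$\frac{\sum_m[\pi_m(i)-\pi_m(8)]}{2\sum_m[\pi_m(1)-\pi_m(8)]},\qquad m\in\{16,32,64\}.$$

| Distance from payload | 0 | 1 | 2 | 3 | All |
|---|---|---|---|---|---|
| Transfer within sides only (%) | 28.8 | 14.3 | 28.8 | 14.3 | 19.8 |
| Reported in their Table 25 (%) | 28.6 | 15.9 | 27.1 | 15.2 | 20.0 |

With no fitted parameter, this reproduces the alternating error pattern in their main eight-block experiment. Several of their other configurations deviate from it substantially.

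On their connected bipartite family, stacked GraphSAGE has covered error of 1.4–3.8% with 16 blocks and 0.5–0.6% with 64 blocks. Improvement with more blocks is the direction suggested by Theorem 6.1.

## 8 Discussion and limitations

In the regime studied here, the cost of separate branch weights is the cost of observing enough coincidences to identify them with one another. GraphSAGE needs one coincidence. On typed trees, the first useful coincidences appear only near $\sqrt N$ labels.

The folding law takes width to infinity with the graph and horizon fixed. We do not bound the required width or the general horizon $T_0$, and positive limiting scores can be small. Tanh is covered because it stays in its linear range at this scale. Coherence excludes vertices that receive oppositely labeled features, as in the connected family of Anonymous (2027). Biases, Adam, and ReLU networks deeper than two layers remain open.

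## A Proof of Theorem 4.1

### A.1 Closure and the free group

We first recall two classical descriptions of the closure, due to Angluin and Stallings.

Let $\mathcal C$ be a nonempty closed set. Call two prefixes of its words equivalent if they have the same continuations in $\mathcal C$. By (1), sharing one continuation is enough. The equivalence classes are *states*. There is one initial state in layer $0$ and one final state in layer $L$.

A letter $a$ acts on states by the partial map $[p]\mapsto[pa]$. This map is injective: if $pa$ and $p'a$ share a continuation $q$, then $p$ and $p'$ share $aq$. The words leading from the initial state to the final state are exactly those in $\mathcal C$.

**Lemma A.1.** *Let $w_0\in\mathcal L$. In the free group on the letters, let $\mathcal H$ be generated by $\{uu'^{-1}:u,u'\in\mathcal L\}$. A word lies in $\operatorname{cl}\mathcal L$ if and only if it lies in $\mathcal Hw_0$.*

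*Proof.* The coset consists of the alternating products $u_1u_2^{-1}u_3\cdots u_{2n+1}$ with $u_i\in\mathcal L$. It contains the closure because $p'q'=(p'q)(pq)^{-1}(pq')$.

Conversely, let inverse letters act by inverse partial maps on the states of $\operatorname{cl}\mathcal L$. Every alternating product leads from the initial state to the final state. Deleting an adjacent inverse pair preserves this property. If the reduced product is a word, it therefore belongs to the closure. □

### A.2 Reduction to the linear network

**Lemma A.2.** *Train the networks with activation $\sigma$ and with the identity from the same initialization. After a fixed number of steps, their scores differ by $O_P(\log h/h)$.*

*Proof.* With probability tending to one, all initial operator norms are bounded. The logistic derivative is at most one in absolute value, so both trajectories have bounded operator norms for $T$ steps, uniformly in $h$.

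On such a set, the scores and loss gradient of the nonlinear network are Lipschitz in Frobenius norm, again uniformly in $h$. This follows by induction through the forward and backward passes, using

$$\|(\sigma'(z)-\sigma'(z'))\odot\delta\|\le C\|z-z'\|\,\|\delta\|.$$

Linear training commutes with an orthogonal change of basis in any hidden layer, and such a change preserves the initial law. Each nonzero hidden vector on the linear trajectory thus has a uniform direction. There are boundedly many of these vectors, so their largest coordinate is $O_P(\sqrt{\log h/h})$.

By (2), $\|\sigma(z)-z\|\le C\|z\|_\infty^2\|z\|$ and $\|\sigma'(z)-1\|_\infty\le C\|z\|_\infty^2$. At each linear iterate, the scores and gradients of the two networks consequently differ by $O_P(\log h/h)$. The Lipschitz bound propagates this error through $T$ steps. □

The error is $o_P(h^{-1/2})$, so it suffices to prove the theorem for the linear network.

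Each letter $a$ now names a matrix $W_a$. For a first letter $(a,j)$, take column $j$ of $W^1_a$ multiplied by $\varepsilon_j$. This sign change preserves the initial law and commutes with gradient descent. For a string $p$, let $W_p$ be the product of its matrices in order of application, with the empty product equal to $1$. Coherence gives

$$y_vf_v=\sum_wc_v(w)W_w.$$

With $\alpha_s=(1+e^{y_sf_s})^{-1}>0$, one gradient step is

$$W_a\leftarrow W_a+\eta\sum_{s\in S}\alpha_s\sum_{w=paq}c_s(w)\,W_q^\top W_p^\top. \tag{3}$$

### A.3 The forest limit

Construct a forest of *units* in layers $0,\dots,L$. Its two roots are $o$, the only unit of layer $0$, and $o'$, the only unit of layer $L$. Each unit in layer $l$ has the following children:

- if $l+1<L$, a new child in layer $l+1$ for each letter of $\Sigma_{l+1}$;
- if $l-1>0$, a new child in layer $l-1$ for each letter of $\Sigma_l$.

Each edge carries its letter and is directed toward the higher layer. In the *forest network*, $W_a$ is the adjacency matrix of the edges with letter $a$. Its rows and columns have finite support, so any finite number of steps (3) is well defined.

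**Lemma A.3.** *Fix $T$. There is a finite linear network, independent of $h$, whose trained scores $\Phi(\zeta)$ from initial weights $\zeta$ have the following properties. The forest scores are $\Phi(\zeta_*)$ for a zero-one vector $\zeta_*$. For large $h$, the width-$h$ scores are $\Phi(\zeta_h)$, where $\sqrt h(\zeta_h-\zeta_*)$ converges in law to a centered Gaussian vector with independent, possibly zero, coordinates.*

*Proof.* Put $D=(T+1)L$. We assign orthonormal vectors $e_x$ to the units of each layer, starting with the scalars $e_o=e_{o'}=1$. Process the units of forest depth less than $D$ in breadth-first order.

For a child of $x$ with letter $a$, reveal $W_ae_x$ if the child is above $x$, and $W_a^\top e_x$ if it is below. Define the child's vector as the normalized component of the revealed vector orthogonal to all vectors already assigned in that layer.

Consider a query $W_ae_x$; transposed queries are symmetric. The vector $e_x$ is orthogonal to all earlier right queries of $W_a$. Given the past, the coordinates of $W_ae_x$ along earlier left queries are known, and the rest is a fresh isotropic Gaussian. The query therefore produces independent $\mathcal N(0,1/h)$ coordinates along the other assigned vectors. It also produces an independent coordinate $\chi_{h-n}/\sqrt h$ along the child, where $n$ is the number of vectors previously assigned in that layer. Its coordinates along later vectors vanish.

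Let $\zeta_h$ list the matrix entries in these bases, setting unrevealed entries to zero. The order of queries is deterministic. Forest edges have entries $\chi_{h-n}/\sqrt h$, and every other entry is either identically zero or $\mathcal N(0,1/h)$. They are independent, and $\chi_{h-n}-\sqrt h$ converges in law to $\mathcal N(0,1/2)$. This gives the stated limit.

It remains to check that training uses only these entries. An initial matrix or its transpose maps the span of units of depth at most $i<D$ into the span of those of depth at most $i+1$. By (3), updates are outer products of earlier forward and backward vectors. Induction shows that after $t\le T$ steps, all vectors $W_p$ and $W_q^\top$ are supported at depths less than $(t+1)L$. Restricting to depth at most $D$ thus changes no score, either at width $h$ or in the forest. □

The map $\Phi$ is smooth, so signed scores converge in probability to their forest values $g_T(v)$. The forest weights start nonnegative, and (3) never decreases them. Hence $g_T(v)$ is nonnegative and nondecreasing.

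### A.4 The support of the trained forest

After $t$ steps, draw an edge $x\xrightarrow{a}z$ when entry $(z,x)$ of $W_a$ is positive. Let $F_t(p)$ be the set of units reached from $o$ by the prefix $p$. Let $B_t(q)$ be the set of units from which the suffix $q$ reaches $o'$. These sets are nonempty for strings of length less than $L$.

Call a word *accepted* if it labels a path from $o$ to $o'$. Then $g_t(v)>0$ exactly when $\Omega(v)$ contains an accepted word. By (3), step $t+1$ adds precisely the edges

$$x\xrightarrow{a}z\qquad\text{with}\qquad paq\in\Omega(S),\quad x\in F_t(p),\quad z\in B_t(q). \tag{4}$$

If $\Omega(S)$ is empty, nothing is ever accepted. Assume it is nonempty.

**Accepted words lie in the closure.** Take $\mathcal H$ and $w_0$ from Lemma A.1 with $\mathcal L=\Omega(S)$. Set $\phi(o)=\mathcal H$ and $\phi(o')=\mathcal Hw_0$. Since the initial graph is a forest with these roots, $\phi$ extends to all units so that $\phi(z)=\phi(x)a$ on every edge $x\xrightarrow{a}z$.

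Suppose this relation holds at time $t$. For an edge in (4), we have $\phi(x)=\mathcal Hp$ and

$$\phi(z)=\mathcal Hw_0q^{-1}=\mathcal H(paq)q^{-1}=\mathcal Hpa.$$

The relation therefore persists. An accepted word $w$ satisfies $\mathcal Hw=\mathcal Hw_0$, and Lemma A.1 places it in the closure.

**Words in the closure are eventually accepted.** Let $F$ and $B$ be the reachability sets in the union of the graphs over all times. Call a word *settled* if $F(p)=B(q)$ for every factorization $pq$ of it, including the two trivial ones. A settled word is accepted at some finite time.

Every word of $\Omega(S)$ is settled. To see this, factor it as $pq$ with both parts nonempty. Applying (4) to the last letter of $p$ gives $B(q)\subseteq F(p)$. Applying it to the first letter of $q$ gives $F(p)\subseteq B(q)$. These sets are nonempty, so the word is accepted, which handles the trivial factorizations.

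Now let $pq$, $p'q$ and $pq'$ be settled. Then

$$F(p')=B(q)=F(p)=B(q').$$

For a factorization $q'=q_1q_2$, it follows that $F(p'q_1)=F(pq_1)=B(q_2)$. For a factorization $p'=p_1p_2$, it follows that $B(p_2q')=B(p_2q)=F(p_1)$. Thus $p'q'$ is settled.

The settled words therefore contain the closure. The closure is finite and (4) does not involve $\eta$, which proves part (i).

**The first two steps.** Initially, $F_0(p)$ is the single unit obtained by following upward children of $o$ along $p$. Likewise, $B_0(q)$ is the single unit obtained by following downward children of $o'$ along $q$ in reverse.

All edges added at step one go from the first tree to the second. An accepting path uses exactly one of them, and the endpoints of that edge determine its prefix and suffix. The words accepted after one step are therefore exactly $\Omega(S)$.

If $pq,p'q,pq'\in\Omega(S)$ with nonempty parts, step one places the unit of $B_0(q)$ in both $F_1(p)$ and $F_1(p')$. At step two, the word $pq'$ places this unit in $B_2(q')$. Hence $p'q'$ is accepted, proving part (iii).

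### A.5 Fluctuations

By Lemma A.3 and the delta method, $\sqrt h(y_vf^T_v-g_T(v))$ has a centered Gaussian limit. Its variance is $\sum_i\tau_i(\partial_i\Phi_v(\zeta_*))^2$, where $\tau_i$ is the limiting variance of coordinate $i$. We show that this is positive when $g_T(v)=0$.

Regard the coefficients $\alpha_s$ in all $T$ steps as separate variables. By (3), the signed score is a polynomial $P(\zeta,\alpha)$ with nonnegative coefficients. Moreover, $P(\zeta,0)$ is the initial signed score.

If $g_T(v)=0$, then $P(\zeta_*,\cdot)$ vanishes at a strictly positive point, so it vanishes identically. The dependence of $\alpha$ on $\zeta$ thus contributes nothing to the chain rule at $\zeta_*$. Hence

$$\partial_i\Phi_v(\zeta_*)=\partial_{\zeta_i}P(\zeta_*,\alpha)\ge\partial_{\zeta_i}P(\zeta_*,0)\ge0.$$

The limiting variance is therefore at least that of $\sqrt h f^0_v$.

Given the first $L-1$ layers, $\sqrt h f^0_v$ is centered Gaussian with variance

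$$\sum_{a\in\Sigma_L}\Big\|\sum_pc_v(pa)W_p\Big\|^2.$$

Distinct prefixes reach distinct forest units, so this converges in probability to $\sum_wc_v(w)^2>0$. Part (ii) follows. □

## B Proof of Theorem 5.2

Identify leaves with words. Theorem 4.1 gives $R_T\ge\frac12\Pr\{v\notin\operatorname{cl}S\}$, with equality for large $T$.

### B.1 Upper bound

For $2\le l\le L$ and $2\le a\le r$, let $E_{l,a}$ be the event that two sampled words share their first $l-1$ letters and continue with the letters $1$ and $a$. Suppose all these events hold, and consider the states of $\operatorname{cl}S$.

Layer $L$ has one state. If layer $l\ge2$ has one state, injectivity allows at most one state of layer $l-1$ to have any given outgoing letter. The events $E_{l,a}$ show that this state is the same for all $r$ letters. Every state of layer $l-1$ has an outgoing letter, so that layer also has one state.

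By induction, the closure contains every word whose first letter occurs in $S$. The test word shares its first letter with $r^{L-1}-1\ge N/(2rK)$ other leaves. All of them are missed with probability at most $e^{-m/(2rK)}$.

The events $E_{l,a}$ are increasing in $S$. To bound their failure, we may replace $S$ by a Poisson number of independent uniform words, with mean $m/2$. This costs at most $\Pr\{\mathrm{Poisson}(m/2)>m\}\le e^{-m/6}$.

There are $n_l=Kr^{l-1}$ prefixes of length $l-1$. Each extension by one letter is hit independently with probability $1-e^{-\lambda}$, where $\lambda=m/(2rn_l)$. Since

$$-\log\big(1-(1-e^{-\lambda})^2\big)\ge\lambda-1+e^{-\lambda}\ge\tfrac13\min\{\lambda,\lambda^2\},$$

the total failure probability is at most

$$e^{-m/6}+rL\,e^{-m/(6r)}+r\sum_{i\ge0}\exp\Big(-\frac{r^im^2}{12rN}\Big).$$

For $m\ge\sqrt N$, this is at most $C_re^{-c_rm/\sqrt N}$, because $L\le\log_2N$. For smaller $m$, the claimed bound holds after enlarging $C_r$.

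### B.2 Lower bound

Let $u_0,\dots,u_m$ be independent uniform words. A *relation* is a nonempty, formally reduced product of the symbols $u_i^{\pm1}$ that equals the identity in the free group on the letters. By Lemma A.1, a relation exists if $u_0$ lies in the closure of the other words.

Repeated words also give a relation. Conditioning the words to be distinct can therefore only lower the probability of a relation, and it suffices to treat independent words.

**A short run with much cancellation.** Take a shortest relation. Its cancellation gives a noncrossing perfect matching of letters, with three properties.

1. Matched letters belong to the same layer and to different factors.
2. Matched factors have different indices. Otherwise the factors strictly between them would form a shorter relation.
3. Two factors are matched along an interval of layers, because the matching is noncrossing and no factor cancels internally.

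Give layer $l$ the weight $\log|\Sigma_l|$, so that each word has weight $\ell=\log N$. Fix an integer $k\ge2$. We claim that some run of $n\le2k$ consecutive factors contains matched pairs of total weight at least $n\ell(1/2-1/k)$, counting each pair once.

If the relation has at most $2k$ factors, take all of them. Otherwise place the factors in order at the vertices of a convex polygon. Extend the noncrossing chords between matched factors to a triangulation. Choose an edge $ij$ with $j-i\ge k$ as small as possible; the edge joining the first and last factors is a candidate.

The triangle on $ij$ with apex between $i$ and $j$ shows that $j-i\le2k-2$. All letters in factors strictly between $i$ and $j$ are matched within the run from $i$ to $j$. With $n=j-i+1>k$, the matched weight is at least $(n-2)\ell/2$. This proves the claim.

**Counting runs.** The *pattern* of a run records which factors have equal indices, which pairs are matched, and their intervals of layers. A noncrossing graph on $n$ points has at most $2n$ edges. There are thus at most $(kL)^{Ck}$ patterns.

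Fix a pattern. Order its distinct indices by multiplicity, $n_1\ge\cdots\ge n_b$, and put $n_{b+1}=0$. Charge each matched pair to the factor whose index is later in this order. Let $\kappa_i$ be the total weight of the layers at which some occurrence of index $i$ is charged. Then

$$\sum_in_i\kappa_i\ge n\ell(1/2-1/k).$$

Each charged layer forces a letter to equal a letter of an earlier word. The probability that the first $i$ indices can be realized is therefore at most $e^{-s_i}$, where

$$s_i=\sum_{j\le i}\big(\kappa_j-\log(m+1)\big).$$

Put $\delta=\ell(1/2-1/k)-\log(m+1)$. Summation by parts gives

$$\sum_i(n_i-n_{i+1})s_i\ge n\delta.$$

The coefficients are nonnegative and sum to $n_1\le n$. If $\delta>0$, some $s_i$ is at least $\delta$, so the pattern occurs with probability at most $e^{-\delta}$. That bound is trivial when $\delta\le0$.

A relation consequently exists with probability at most

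$$\frac{m+1}{\sqrt N}\exp\big(\ell/k+Ck\log(kL)\big).$$

Take $k=1+\lceil\sqrt{\ell/\log\ell}\,\rceil$ and use $L\le\ell/\log2$. □

## C Proof of Theorem 6.1

### C.1 Limiting dynamics

Here $\sigma$ is ReLU. For $a,b\in\{\mathsf s,\mathsf n\}$, let $c_v(b,a)$ be the entry of $A_aA_b$ in row $v$ and the payload column. The payload is not its own neighbor, so positive homogeneity gives

$$f_{k,v}=\frac1h\sum_{j=1}^h\sum_{a,b}c_v(b,a)\,\beta_{a,j}\,\sigma(\theta_{b,k,j}).$$

The variables $\beta$ and $\theta$ are the second- and first-layer weights multiplied by $\sqrt h$. They are initially independent standard normals.

Let $\xi,\omega$ be standard Gaussian vectors in $\mathbb R^2$, and let $y$ be a fair sign. Let $P$ contain each vertex of the block independently with probability $\rho$. Take these four objects independent. Starting from $\beta^0=\xi$ and $\theta^0=\omega$, define

$$
\begin{aligned}
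g_t(v;P,y)&=\sum_{a,b}c_v(b,a)\,\mathbb E_{\xi,\omega}\big[\beta^t_a\,y\sigma(\theta^t_b)\big],\\
\gamma_t(b,a;P,y)&=\sum_{s\in P}\frac{c_s(b,a)}{1+e^{g_t(s;P,y)}},\\
\theta^{t+1}_b&=\theta^t_b+\eta y\,\mathbf 1\{\theta^t_b>0\}\sum_a\gamma_t(b,a;P,y)\,\beta^t_a,\\
\beta^{t+1}_a&=\beta^t_a+\eta\,\mathbb E_{\omega,y,P}\sum_b\gamma_t(b,a;P,y)\,y\sigma(\theta^t_b).
\end{aligned}
$$

Thus $\beta^t$ is a function of $\xi$ alone. All variables grow at most linearly in $(\xi,\omega)$. Also $\theta^t_b$ has no atom at zero, since it equals $\omega_b$ plus one of finitely many shifts that do not depend on $\omega_b$.

We verify that this system describes the network. For each pair $(j,k)$, run it with that unit's initial weights and that block's label and labeled set. Suppose that at time $t$ the empirical mean-square errors of $\beta$ and $\theta$ tend to zero in probability. This holds at time zero.

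Cauchy–Schwarz and independence over $j$ show that the signed scores converge to $g_t$ in empirical mean square over blocks. The same then holds for the bounded coefficients $\gamma_t$. Because there is no atom at zero, the ReLU gates disagree on a vanishing fraction of pairs $(j,k)$. The limiting variables have bounded fourth moments, so the error in $\theta^{t+1}$ tends to zero.

For $\beta^{t+1}$, Cauchy–Schwarz lets us replace each summand by its limiting version. Given $S$ and $\xi_j$, these summands are independent over $k$, so their average has variance $O((1+\|\xi_j\|^2)/K)$. The empirical law of the labeled sets converges to that of $P$, since any two blocks are asymptotically independent under uniform sampling. This completes the induction, for arbitrary relative rates of $h$ and $K$.

### C.2 Monotonicity

The recursion is invariant under $(\xi,y)\mapsto(-\xi,-y)$. Hence $\beta^t$ is odd in $\xi$, and neither $g_t$ nor $\gamma_t$ depends on $y$.

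We claim that $\beta^t_a$ and $y\sigma(\theta^t_b)$ are nondecreasing in both coordinates of $\xi$. Writing $z=\sigma(\theta^t_b)$, we have

$$\sigma(\theta^{t+1}_b)=\mathbf 1\{z>0\}\,\sigma\Big(z+\eta\sum_a\gamma_t(b,a;P)\,y\beta^t_a\Big).$$

This is nondecreasing in $z\ge0$ and in each $y\beta^t_a$. The increment of $\beta^t_a$ is a nonnegative combination of averages of $y\sigma(\theta^t_b)$. The claim follows by induction, and the increments of $\beta$ are nondecreasing as well.

Put $G^t_{b,P}(\xi)=\mathbb E_{\omega,y}[y\sigma(\theta^t_b)]$. Since $\beta^t_a$ is centered, Harris's inequality gives

$$g_t(v;P)=\sum_{a,b}c_v(b,a)\operatorname{Cov}\big(\beta^t_a,G^t_{b,P}\big),$$

with every covariance nonnegative.

### C.3 Strict positivity

Fix $s\in P$ and any vertex $v$. Each vertex has a walk of length one or two to the payload. Choose $a,a'$ with $c_s(\mathsf n,a)>0$ and $c_v(\mathsf n,a')>0$.

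Let $\xi_a\to+\infty$ with the other coordinate fixed. At every time, $\beta^t_a\to+\infty$ and the other output weight stays bounded below. For any labeled set containing $s$, it follows that $\theta^t_{\mathsf n}\to+\infty$ when $t\ge1$, $y=1$ and $\omega_{\mathsf n}>0$. Monotone convergence gives $G^t_{\mathsf n,P}\to+\infty$ for $t\ge1$.

The labeled set $\{s,v\}$ has positive probability. It contributes a positive multiple of $G^1_{\mathsf n,\{s,v\}}$ to the second increment of $\beta_{a'}$. Therefore $\beta^T_{a'}\to+\infty$ for every $T\ge2$.

The conditional expectations of $\beta^T_{a'}$ and $G^T_{\mathsf n,P}$ given $\xi_a$ are thus nondecreasing and nonconstant, so their covariance is strictly positive. The conditional covariance given $\xi_a$ is nonnegative by monotonicity in the other coordinate. Hence $g_T(v;P)>0$ for every nonempty $P$ and every $v$.

There are finitely many such pairs, so the fraction of covered vertices that are misclassified tends to zero. The label of an uncovered block is independent of the trained network, and its expected error is $1/2$. A test vertex lies in an uncovered block with probability tending to $(1-\rho)^{Q-1}$. This proves the theorem. □
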